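# Recursive Decomposition for Continuous Protein Folding in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the lowest-energy conformation of a protein, and integrating over its conformations, are central problems in computational biology. Recursive decomposition is a natural way to attack them, but its known guarantees require lattice models, fixed backbones, or truncated forces. We remove all three restrictions. For a molecular force field on $n$ freely moving atoms, with untruncated Lennard-Jones and Coulomb terms, our algorithm, RDCS, computes the global minimum, the free energy, and Boltzmann samples to accuracy $\epsilon$ in time $2^{O(n^{2/3}\log^2(n/\epsilon))}$ and polynomial space. It does so by conditioning on sums over the variables as well as on individual variables. We show that lowering the exponent $2/3$, even for unbranched chains and a constant error per atom, would reduce the exponent of 3-SAT by a polynomial factor. We also construct chains on which Langevin dynamics has relaxation time $e^{\Omega(n)}$, so the worst-case advantage of decomposition over these dynamics is unconditional.

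## 1 Introduction

A molecular force field assigns an energy to each placement of $n$ atoms in space. Structure prediction asks for the minimum of this function, and equilibrium properties are integrals against its Boltzmann weight. The function is nonconvex, and versions of the minimization problem are NP-hard [Ngo and Marks, 1992]. Deterministic global methods converge [Maranas and Floudas, 1992], but to our knowledge no method has been shown to run in time $2^{o(n)}$.

Friesen and Domingos [2015] proposed exploiting *local* structure. Any two atoms of a protein can interact strongly, but few pairs do so in any one conformation. Their algorithm, RDIS, assigns some variables, replaces nearly constant terms by constants, and recurses on the resulting components. Their speedup result assumes that small cutsets always produce such a decomposition, and their convergence result assumes that the simplification makes no error. This leaves open whether protein energies really have enough local structure to be minimized quickly. They also list high-dimensional integration as future work.

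Two obstacles arise. First, individually negligible terms are not collectively negligible. By a rough count, two halves of a dense globule separated by a slab of thickness $t$ have van der Waals energy of order $n^{2/3}/t^2$. Making this a constant requires a slab that holds a constant fraction of the atoms, and electrostatic terms decay more slowly still. Second, the right cutset depends on the unknown conformation, and integration must count each conformation exactly once.

Earlier guarantees avoid one or both obstacles. Fu and Wang [2007] minimize the energy of the three-dimensional HP model in time $2^{O(n^{2/3}\log n)}$, but there only neighboring lattice sites interact. Xu and Berger [2006] obtain treewidth $O(n^{2/3}\log n)$ for sidechain placement with a fixed backbone, discrete rotamers, and a distance cutoff. Recent partition function estimates for protein design use a sparse proposal energy and a tail assumption [Zhu et al., 2026]. For spin systems, fast algorithms are known for summable long-range interactions at high temperature [Sánchez-Segovia et al., 2025]. On general interaction graphs, time $2^{O(n/\sqrt{\log n})}$ suffices if the error may be a constant fraction of the total interaction strength [Guo et al., 2026].

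In this paper we overcome both obstacles by conditioning on sums. Roughly $n^{2/3}$ sums over the atoms determine a canonical cut and also summarize every force that crosses it. Fixing a sum couples all of its variables, but a finite Fourier transform removes the coupling exactly.

We first define the model and present the algorithm, which performs (R)ecursive (D)ecomposition by (C)onditioning on (S)ums. We then state its complexity and two lower bounds, and describe the subroutines and the hard instances. Proofs are in the appendices.

## 2 Recursive Decomposition for Molecular Energies

A *system* has $n\ge2$ atoms at positions $x_i\in[0,L]^3$, where $L=n^{O(1)}$ is a positive integer. Let $r_{ij}=|x_i-x_j|$. Atom $i$ has a type $\tau_i$ from a fixed finite set. The bonds form a graph $G$ of bounded degree, whose components are the *molecules*. The graph $H$ joins atoms at distance at most three in $G$, and $\Delta=O(1)$ is its maximum degree. The energy is

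$$f(x)=\sum_{ij\in G}k_{ij}(r_{ij}-r^0_{ij})^2+\sum_X g_X(x_X)+\sum_{i<j}V_{ij}(r_{ij}),$$

with the following terms.

- The constants $k_{ij}>0$ and $r^0_{ij}\ge0$ come from a fixed finite table.
- $X$ ranges over the connected sets of at most four atoms of $G$. Each $g_X$ is nonnegative, has values and Lipschitz constant at most $n^{O(1)}$, and can be evaluated to $b$ bits in time $\mathrm{poly}(n,b)$. This covers restraints, and it covers angle and torsion terms once they are smoothed near the geometries where they are undefined.
- For $ij\notin H$ we have $V_{ij}=V_{\tau_i\tau_j}$, where
$$V_{\tau\tau'}(r)=A_{\tau\tau'}r^{-12}-B_{\tau\tau'}r^{-6}+q_\tau q_{\tau'}r^{-1},\qquad A_{\tau\tau'}>0.$$
- For $ij\in H$, $V_{ij}$ comes from a fixed finite list. It is either zero or a combination of the same three powers with a positive coefficient on $r^{-12}$. This covers excluded and rescaled pairs.

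The fixed rational constants form the *force field*. We write $f^*=\min f$ and $Z=\int e^{-\beta f(x)}dx$, and we make two assumptions.

**(A1)** The molecules are given as copies of at most $n^{2/3}$ species, and copies of a species have identical terms.

**(A2)** $f^*\le O(n\log n)$.

Assumption (A1) allows a protein together with any amount of water and ions. Assumption (A2) holds whenever the system has an extended conformation, meaning one with bounded bond lengths, bounded $g_X$, and $r_{ij}=\Omega(|i-j|)$. We impose no minimum distance between atoms and no maximum bond length.

Throughout, $\beta\ge1$ (a choice of units), $0<\epsilon\le1/2$, and
$$\lambda=\lceil\log_2(n\beta/\epsilon)\rceil .$$
Implied constants may depend on the force field and on the constants above.

### 2.1 Local structure

We work on a fine grid $\Gamma\subset[0,L]^3$, specified in Section 4. Let $U$ be a set of atoms.

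**Definition 1.** A *statistic* on $U$ is a function
$$\Phi(x_U)=\sum_{i\in U}a(\tau_i,x_i)+\sum_{ij\in H[U]}b(x_i,x_j),$$
where $b$ is symmetric, and $a$ and $b$ are integer-valued, bounded by $2^{O(\lambda)}$, and computable in time $\mathrm{poly}(n,\lambda)$.

Statistics expose structure that variable assignments miss. For example, the product $\big(\sum_{i\in U_1}\phi(x_i)\big)\big(\sum_{j\in U_2}\psi(x_j)\big)$ couples every atom of $U_1$ to every atom of $U_2$. It becomes fully separable once the value of the first sum is known.

To enforce such a value we use the identity

$$\mathbf 1[\Phi(x)=\mu]=-\sum_{\zeta\in\mathbb F_p^*}\zeta^{\Phi(x)-\mu}\quad\text{in }\mathbb F_p, \tag{1}$$

which holds for a prime $p$ whenever $|\Phi(x)-\mu|<p-1$. Each summand is a product of factors on single atoms and on edges of $H$. Conditioning on a statistic therefore adds no edges to the problem.

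### 2.2 The RDCS Algorithm

Fix a prime $p$ and $z\in\mathbb F_p^*$. A *weight* on $U$ is a product of $\mathbb F_p$-valued factors, each depending on one clique of $H[U]$. RDCS computes

$$S(U,w)=\sum_{x\in\mathcal D_U}w(x)\,z^{E_U(x)}.$$

Here $\mathcal D_U\subseteq\Gamma^U$ contains all conformations that matter, and $E_U$ is the pair energy of $U$, rescaled and approximated by an integer. Both are defined in Section 4. Evaluating $S$ for many $z$ and $p$ gives the number of conformations at each approximate energy. Minimization, integration, and sampling all follow from these counts.

Each conformation in $\mathcal D_U$ has exactly one *record* $\omega=(\mu,C,\rho_C,U_1,U_2)$. It lists the values $\mu=(\mu_1,\dots,\mu_J)$ of some statistics, a cutset $C$, the positions $\rho_C$ of the cutset, and the two remaining sets of atoms. RDCS sums over records.

**Algorithm 1** Recursive Decomposition by Conditioning on Sums (RDCS).

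```
function RDCS(U, w)
    if |U| ≤ m0 then return S(U, w), computed by enumeration
    total ← 0
    for each consistent record ω, up to symmetry do
        for each ζ in (F_p*)^J do                  // enforce the statistics
            (κ, w1, w2) ← DECOMPOSE(w, ω, ζ)
            total ← total + mult(ω)·(−1)^J·κ·RDCS(U1, w1)·RDCS(U2, w2)
    return total
```

Here $m_0=\lambda^3+4\Delta+4$. The symmetry permutes identical molecules, and $\mathrm{mult}(\omega)$ is the size of the orbit of $\omega$ (Appendix A.1).

## 3 Analysis

Our main result is the following.

**Theorem 1.** *For every system satisfying (A1) and (A2), each of the following can be done in time $2^{O(n^{2/3}\lambda^2)}$ and space $\mathrm{poly}(n,\lambda)$:*

*(a) deterministically find $x$ with $f(x)\le f^*+\epsilon$;*

*(b) deterministically compute $\ln Z$ to within $\epsilon$;*

*(c) sample from a distribution within total variation distance $\epsilon$ of $e^{-\beta f}/Z$.*

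In (c) the output is a grid cell, and the sample is a uniform point of that cell. The temperature enters only through $\lambda$, so the bound is unaffected by phase transitions. Searching the same grid exhaustively would take time $2^{\Theta(n\lambda)}$.

The next two results concern unbranched chains with only harmonic bonds and Lennard-Jones terms, as in the heteropolymer model of Iori et al. [1991]. Both use one fixed force field $\mathcal F$, defined in Section 5, and $L=n^2$. Such chains satisfy (A1) and (A2).

**Theorem 2.** *Let $a>0$. Suppose a bounded-error randomized algorithm estimates $f^*$ to within additive error $n$, for every chain under $\mathcal F$, in time $2^{O(n^a)}$. Then 3-SAT with $M$ clauses can be solved with bounded error in time $2^{M^{3a/2}\mathrm{polylog}\,M}$. The same holds for estimating $\ln Z$ at $\beta=1$.*

Thus any $a<2/3$ would give time $2^{O(M^{1-c})}$ for 3-SAT, for some $c>0$. The recently announced refutation of the Exponential Time Hypothesis [OpenAI, 2026] does not provide this. As described by Guo et al. [2026], its method saves a power of a logarithm in the exponent. Unless 3-SAT has a far faster algorithm, the exponent $2/3$ is therefore the right one at every accuracy from a constant error per atom down to a total error of $2^{-n^{o(1)}}$.

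One might hope that physical dynamics achieves this exponent by itself, since nucleation arguments suggest folding barriers of order $n^{2/3}$ for natural proteins [Finkelstein and Badretdinov, 1997]. In the worst case it does not. The spectral gap of Langevin dynamics for $\pi=e^{-\beta f}/Z$ is $\inf_\psi\int|\nabla\psi|^2d\pi/\mathrm{Var}_\pi\psi$, and its inverse is the relaxation time.

**Theorem 3.** *For infinitely many $n$ there are a chain under $\mathcal F$ and a conformation $x^0$ such that:*

*(a) every continuous path from $x^0$ to a conformation of energy at most $f^*+n$ passes through energy at least $f(x^0)+n$;*

*(b) for every $\beta\ge1$, the spectral gap of Langevin dynamics is at most $e^{-\beta n}$.*

RDCS builds on several known ideas. Its recursion follows RDIS, and guessing a separator of an unknown fold follows Fu and Wang [2007]. Its nested cubes follow Smith and Wormald [1998]. Its expansions are of the kind used in the fast multipole method [Greengard and Rokhlin, 1987], whose communication graphs have small separators [Teng, 1998]. Those two works evaluate the forces in one given conformation. The use of (1) to save space follows Lokshtanov and Nederlof [2010] and Kane [2010]. In the lower bounds, simulating a large alphabet by random strings over a fixed one is an idea of Nayak et al. [1999], who proved that a lattice folding problem is hard to approximate.

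## 4 RDCS Subroutines

**Discretization.** Let $\Gamma$ be the set of centers of the cubes of side $h$ that tile the box, where $1/h$ is an integer. Let $f_h$ be $f$ with $r_{ij}$ replaced by $\max(r_{ij},h)$ in each $V_{ij}$. The *strain* of a conformation of $U$ is
$$\mathrm{str}_U(x)=\sum_{ij\in H}r_{ij}^2+\sum_{ij\notin H}r_{ij}^{-12},$$
with both sums over pairs in $U$.

**Proposition 1.** *There are $h=2^{-O(\lambda)}$ and $W=O(n\lambda)$ with the following property. Let $\mathcal D\subseteq\Gamma^n$ contain every grid conformation of strain at most $W$, and let $\tilde f:\mathcal D\to\mathbb R$ be within $\epsilon/(10\beta)$ of $f_h$. Then:*

*(a) every minimizer $y$ of $\tilde f$ has $f(y)\le f^*+\epsilon$;*

*(b) $\ln\big(h^{3n}\sum_{y\in\mathcal D}e^{-\beta\tilde f(y)}\big)$ is within $\epsilon/2$ of $\ln Z$;*

*(c) drawing $y$ with probability proportional to $e^{-\beta\tilde f(y)}$, and then a uniform point of its cell, gives a distribution within total variation distance $\epsilon/2$ of $e^{-\beta f}/Z$.*

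Call $x\in\Gamma^U$ *tame* if $\mathrm{str}_U(x)\le W$. Restrictions of tame conformations are tame.

**Variable Selection.** Let $m=|U|>m_0$. Set
$$K=\lceil m^{1/3}/\lambda\rceil,\qquad s(m)=c_0\,n^{7/12}m^{1/12}\lambda,$$
where $c_0$ is a large constant. The following procedure examines $x\in\Gamma^U$ only through statistics.

1. For each axis $k$, find the $\lceil m/12\rceil$-th smallest coordinate $a_k$ and the $\lceil m/12\rceil$-th largest coordinate $a'_k$. Do this by binary search on the number of atoms in a halfspace. Let $R=\max_k(a'_k-a_k)$, and fail unless $R>0$.
2. Divide $\prod_k[a_k,a_k+R]$ into 64 closed cubes of side $R/4$, and count the atoms in each. Let $o$ be the center of the first cube with the largest count.
3. Let $\delta=R/(8K)$. For $t=1,\dots,K$, define
$$I_t=\{y:\|y-o\|_\infty\le(K+t-1)\delta\},\qquad O_t=\{y:\|y-o\|_\infty>(K+t)\delta\}.$$
The *shell* is the region between them. An edge of $H[U]$ *crosses* if it has one end in each. Let $b_t$ be the number of shell atoms plus the number of crossing edges. Choose the first $t$ minimizing $b_t$, and fail if $b_t>s(m)$. Write $I=I_t$ and $O=O_t$.

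The cutset $C$ consists of the shell atoms and the ends of crossing edges. The other atoms in $I$ form $U_1$, and the other atoms in $O$ form $U_2$.

**Proposition 2.** *The procedure does not fail on tame conformations. Whenever it does not fail, $|C|\le2s(m)$, both $|U_1|$ and $|U_2|$ are at most $127m/128$, and no edge of $H$ joins $U_1$ to $U_2$.*

**Simplification.** The terms between $U_1$ and $U_2$ are kept, in compressed form. Fix an energy unit $\eta=2^{-O(\lambda)}$, chosen below.

**Proposition 3.** *There are $O(K^2\lambda^3)$ integer-valued functions $\phi_l$, bounded by $2^{O(\lambda)}$ and zero outside $I$, and rational-valued functions $\psi_l^{\tau\tau'}$, such that*
$$\Big|V_{\tau\tau'}(|y-y'|)-\sum_l\phi_l(y)\,\psi_l^{\tau\tau'}(y')\Big|\le\eta$$
*for all types $\tau,\tau'$ and all grid points $y\in I$, $y'\in O$. These functions can be evaluated in time $\mathrm{poly}(n,\lambda)$.*

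The procedure has one more step.

4. For each $\tau$ and $l$, read the statistic $\sum_{i\in U:\tau_i=\tau}\phi_l(x_i)$.

Since $K\le2m^{1/3}/\lambda$, the four steps read $J=O(m^{2/3}\lambda)=O(s(m))$ statistics. Their values $\mu$, together with $C$, $\rho_C=x_C$, $U_1$ and $U_2$, form the *record* of $x$. Subtracting the contribution of $C$ shows that the record determines the moments $M_{\tau l}=\sum_{i\in U_1:\tau_i=\tau}\phi_l(x_i)$.

We can now define $\mathcal D_U$ and $E_U$. Let $v_{ij}=V_{\tau_i\tau_j}(\max(r_{ij},h))$. If $|U|\le m_0$, set $\mathcal D_U=\Gamma^U$ and $E_U=\sum_{\{i,j\}\subseteq U}\lfloor v_{ij}/\eta\rfloor$. Otherwise, $x\in\mathcal D_U$ if the procedure does not fail, $x_{U_1}\in\mathcal D_{U_1}$, and $x_{U_2}\in\mathcal D_{U_2}$. For such an $x$, with record $\omega$, set $E_U=E_{U_1}+E_{U_2}+Y_\omega$, where

$$Y_\omega(x)=\sum_{\substack{\{i,j\}\subseteq U\\ \{i,j\}\cap C\ne\emptyset}}\Big\lfloor\frac{v_{ij}}\eta\Big\rfloor+\sum_{j\in U_2}\Big\lfloor\frac1\eta\sum_{\tau,l}M_{\tau l}\,\psi_l^{\tau\tau_j}(x_j)\Big\rfloor .$$

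Given $\omega$, the function $Y_\omega$ is a constant plus a sum of one-atom terms.

The difference $f_h-\sum_{i<j}v_{ij}$ is a sum of $O(n)$ terms, each on a clique of $H$. Divide each by $\eta$, round down, and call the sum $E_{\rm loc}$. Put $E=E_{\rm loc}+E_{[n]}$. Each pair of atoms is approximated exactly once, and each atom takes part in at most $n$ calls. Hence, for a suitable $\eta=2^{-O(\lambda)}$,

$$|\eta E-f_h|\le O(n^2)\,\eta\le\epsilon/(10\beta)\quad\text{on }\mathcal D_{[n]}. \tag{2}$$

By Proposition 2 and induction, $\mathcal D_{[n]}$ contains every tame conformation.

**Decomposition.** A tuple $\omega=(\mu,C,\rho_C,U_1,U_2)$ is a *consistent record* if three conditions hold.

- Given the answers $\mu$, the procedure does not fail. It then determines statistics $\Phi_1,\dots,\Phi_J$ and regions $I,O$.
- The sets $C,U_1,U_2$ partition $U$ and satisfy the conclusions of Proposition 2.
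- With $C$ at $\rho_C$, $U_1$ in $I$, and $U_2$ in $O$, the shell atoms and the ends of crossing edges make up exactly $C$.

Consistency can be checked in polynomial time. For a consistent $\omega$ and $\zeta\in(\mathbb F_p^*)^J$, substitute $x_C=\rho_C$ in

$$w(x)\,z^{Y_\omega(x)}\prod_{j=1}^J\zeta_j^{\Phi_j(x)-\mu_j}\prod_{i\in U_1}\mathbf 1[x_i\in I]\prod_{i\in U_2}\mathbf 1[x_i\in O]. \tag{3}$$

Every factor now depends on a clique of $H$, and no clique meets both $U_1$ and $U_2$. DECOMPOSE groups the factors into a constant $\kappa$, a weight $w_1$ on $U_1$, and a weight $w_2$ on $U_2$.

**Proposition 4.** *There is $p_0=2^{O(\lambda)}$ such that, for every prime $p>p_0$ and every $U$ with $|U|>m_0$,*
$$S(U,w)=\sum_{\omega\ \rm consistent}(-1)^J\sum_{\zeta\in(\mathbb F_p^*)^J}\kappa\,S(U_1,w_1)\,S(U_2,w_2).$$

## 5 Hard Instances

**Force Field.** The force field $\mathcal F$ has two integer parameters: a well depth $D$ and a number of labels $\nu$. There is one *inert* type, of color 0, which matches nothing. A *sticky* type is a triple $(c,\xi,\Xi)$ with color $c\in\{1,\dots,6\}$, label $\xi\in[\nu]$, and list $\Xi\subseteq[\nu]$. Two sticky types *match* if their colors differ and each one's label is in the other's list. The energy of a chain is

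$$f(x)=b(x)+\sum_{i<j}V_{ij}(r_{ij}),\qquad b(x)=\sum_{i<n}(r_{i,i+1}-1)^2.$$

For matching pairs $V_{ij}(r)=D\big((Dr)^{-12}-2(Dr)^{-6}\big)$, which has minimum $-D$ at $r=1/D$. For all other pairs $V_{ij}(r)=r^{-12}$.

We fix $D$ large enough for Appendices A.2, A.3 and C, and then fix $\nu$ large in terms of $D$. In this section and in those appendices, $n$ is large and **implied constants do not depend on $D$ or $\nu$**.

**Chains.** A chain consists of $k\le4\ell^2$ *strands* of $\ell$ sticky atoms, each followed by a *linker* of $\ell$ inert atoms. The sticky atoms are written $(v,j)$ with $v\in[k]$ and $j\in\mathbb Z_\ell$. There are $N=k\ell$ of them, and $n=2N$.

A *blueprint* is a graph $F$ on the sticky atoms with maximum degree at most five, no $K_4$, and a given proper 6-coloring. To obtain types, give each sticky atom its color and an independent uniform label. Its list is the set of labels of its neighbors in $F$. All edges of $F$ are then matching pairs.

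A *zipping* is a partition of the strands into groups of at most three, together with offsets $o_v\in\mathbb Z_\ell$. For every group and every $j$, the atoms $(v,j+o_v)$ with $v$ in the group must form a clique of $F$. The *value* of the zipping is the total number of edges in these cliques.

**Proposition 5.** *Every zipping of value $e$ has a* layout: *a conformation in which atoms of the same clique are at distance $1/D$ and all other pairs are at distance at least $1/2$. After each atom of the layout is moved by at most $D^{-2}$, we still have $f\le-De+O(n)$.*

Let $\theta=D^{-1/2}$. An atom is *clean* in $x$ if it matches every other atom within distance $6\theta$. A *contact* is a pair of clean atoms at distance at most $\theta$. A triangle of $F$ is *formed* if its atoms make up a connected component of the contact graph. Let $T(x)$ be the number of formed triangles. These triangles are disjoint, and each has diameter at most $2\theta$.

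**Proposition 6.** *With probability at least $1-2^{-n}$ over the labels, every conformation satisfies*
$$f(x)\ge\tfrac12b(x)-\tfrac D2\big(N+3T(x)\big)-O(n).$$

Together these propositions reduce the continuous landscape to a triangle packing problem. Theorem 2 uses a blueprint that encodes an independent set instance. Theorem 3 uses one built from an expander.

## 6 Conclusion

This paper showed that continuous molecular energies have enough local structure to be minimized, integrated, and sampled in subexponential time, provided that decomposition may condition on sums. The exponent $2/3$ cannot be lowered without a polynomial improvement in the exponent of 3-SAT, and Langevin dynamics does not attain it in the worst case.

The results are asymptotic. The constants in RDCS are too large for direct use, and the hard chains use many more types than natural proteins do. Open directions include removing logarithmic factors, proving the lower bounds for small alphabets, and combining conditioning on sums with descent-based value selection.

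## Appendix A: Analysis Details

### A.1 Complexity

*Proof of Theorem 1.* We show how to count the $x\in\mathcal D_{[n]}$ with $E(x)=e$ in which any chosen atoms are *fixed* at given grid points. The initial weight is $z^{E_{\rm loc}}$ times the indicators of the fixed positions.

**Step 1: enumerating records.** At a call of size $m$ there are $2^{O(s(m)\lambda)}$ choices of $(\mu,C,\rho_C)$. Given these, each component of $H[U\setminus C]$ must go entirely into $U_1$ or entirely into $U_2$. There are three kinds of components.

- A component with a fixed atom has at most one side that gives a nonzero contribution.
- A component that is a proper part of a molecule has an $H$-edge leaving it. No edge of $H$ joins the two sides of any call, so this edge ends in the cutset of the current call or of an ancestor. Call sizes decrease geometrically, so these cutsets have total size $O(s(n))$. There are therefore $O(n^{2/3}\lambda)$ such components, and we try both sides for each.
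- The remaining components are whole molecules with no fixed atom. Call them *free*.

Exchanging two free molecules of one species preserves the initial weight. It also preserves every factor added in (3), as well as $\mathcal D_U$ and $E_U$, because these depend on atoms only through types, positions, and $H$. Records related by such exchanges thus contribute equally. It suffices to choose how many free molecules of each species go into $U_1$, and $\mathrm{mult}(\omega)$ is the corresponding product of binomial coefficients. By (A1), there are at most $(n+1)^{n^{2/3}}$ choices.

**Step 2: time and space.** For $p=2^{O(\lambda)}$ there are $2^{O(s(m)\lambda)}$ choices of $\zeta$. Let $\mathcal T(m)$ be the largest running time of a call on at most $m$ atoms. Calls that recurse take time at most
$$2^{O(s(m)\lambda+n^{2/3}\lambda)}\;\mathcal T(127m/128).$$
The depth is $O(\log n)=O(\lambda)$, and the values $s(m)$ sum geometrically to $O(n^{2/3}\lambda)$. A base case has $m\le\min(n,m_0)$, so $m=O(n^{2/3}\lambda)$, and it costs $2^{O(m\lambda)}$. Hence $\mathcal T(n)=2^{O(n^{2/3}\lambda^2)}$.

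A weight is stored as the list of pairs $(\omega,\zeta)$ on the recursion stack, and its factors are evaluated on demand. The space is therefore polynomial.

**Step 3: recovering counts.** By (2), $|E|\le2^{O(\lambda)}$. By (1), the desired count is congruent to $-\sum_{z\in\mathbb F_p^*}z^{-e}S([n],w)$ modulo any prime $p$ above a threshold $2^{O(\lambda)}$. The count is at most $|\Gamma|^n=2^{O(n\lambda)}$. The first $O(n\lambda)$ primes above the threshold have size $2^{O(\lambda)}$ by Chebyshev's bound, and the Chinese remainder theorem recovers the count from them.

**Step 4: the three tasks.** Apply Proposition 1 with $\mathcal D=\mathcal D_{[n]}$ and $\tilde f=\eta E$. Let $n_e$ be the count with no atom fixed. There are $2^{O(\lambda)}$ values of $e$, and we scan them one at a time.

For (a), find the least $e$ with $n_e>0$. Then fix the atoms in turn, keeping the count positive. For (b), sum $n_e\exp(-\beta\eta e)$ in floating point. For (c), draw $e$ with probability proportional to this quantity. Then fix the atoms in turn, with probabilities proportional to the counts. Polynomially many bits keep the numerical error below $\epsilon/2$. ∎

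### A.2 Hardness

Two integral bounds are used here and in A.3. By Proposition 5 and $\beta\ge1$, the $D^{-2}$-neighborhood of a layout of value $e$ satisfies

$$\int e^{-\beta f}\ge\exp\big(\beta[De-O(n\log D)]\big). \tag{4}$$

Suppose the event of Proposition 6 holds. Integrating $e^{-\beta b/2}$ over $x_1$ and the $n-1$ bond vectors gives at most $L^3e^{O(n)}$, so

$$\int_{T(x)\le T}e^{-\beta f}\le\exp\big(\beta[\tfrac D2(N+3T)+O(n)]\big). \tag{5}$$

*Proof of Theorem 2.* Let $\alpha(\cdot)$ denote the independence number. We use the quasilinear PCP theorem [Dinur, 2007], followed by the linear-size reductions of Papadimitriou and Yannakakis [1991]. Together they give a constant $\gamma>0$ and a polynomial-time map from a 3-CNF with $M$ clauses to a number $\alpha_0$ and a bounded-degree graph $Y$ with $|Y|\le M\,\mathrm{polylog}\,M$ vertices. If the formula is satisfiable, then $\alpha(Y)\ge\alpha_0$. Otherwise $\alpha(Y)\le\alpha_0-\gamma|Y|$.

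After adjusting $\gamma$ and $\alpha_0$, we may assume that $Y$ is triangle-free with maximum degree at most three. Indeed, replacing a vertex of degree $d>3$ by a path on $2d-1$ vertices, whose odd vertices inherit one edge each, raises $\alpha$ by exactly $d-1$. Subdividing an edge twice raises $\alpha$ by exactly one.

Build $F_1$ from one triangle per vertex of $Y$. For each edge of $Y$, identify one previously unused corner from each of the two corresponding triangles. Then $F_1$ has maximum degree at most four and no other triangles. Its largest family of disjoint triangles has size $\alpha=\alpha(Y)$.

Let $F_2$ consist of two copies of $F_1$, with each vertex joined to its copy. It has $k\le6|Y|$ vertices, maximum degree at most five, no new triangles, and no $K_4$. Set $\ell=\lceil\sqrt k\rceil$. The blueprint joins $(u,j)$ to $(v,j)$ for all $j$ and all edges $uv$ of $F_2$, and is colored greedily.

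Every conformation has $T(x)\le2\alpha\ell$. Conversely, take the same $\alpha$ disjoint triangles in both copies of $F_1$, and pair every other vertex with its copy. With zero offsets this is a zipping of value
$$\ell\big(6\alpha+\tfrac12(k-6\alpha)\big)=\tfrac12(N+6\alpha\ell).$$
By Propositions 5 and 6, (4) and (5), with probability at least $1-2^{-n}$ both $f^*$ and $-\ln Z$ equal
$$-\tfrac D2(N+6\alpha\ell)\pm O(n\log D).$$

Since $n\le12|Y|\ell$, an estimate of either quantity to within $n$ determines $\alpha$ to within $O(|Y|\log D/D)$. For large $D$ this is less than $\gamma|Y|/2$, which decides the formula. Finally, $n=O(|Y|^{3/2})$ gives the running time. ∎

### A.3 Barriers

*Proof of Theorem 3.* Let $\ell$ be a large prime, $\mathcal G=SL_2(\mathbb F_\ell)$, and $M=|\mathcal G|=\ell^3-\ell$. Let $u=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and let $v$ be its transpose. By Selberg's theorem, the Cayley graphs with these generators are expanders [Lubotzky, 1994, Section 4.4]. Thus there is $\gamma\in(0,1)$, independent of $\ell$, such that

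$$|X\cup Xu\cup Xv|\ge(1+\gamma)|X|\quad\text{whenever }X\subseteq\mathcal G,\ |X|\le M/2. \tag{6}$$

**Step 1: the blueprint.** The sticky atoms are the pairs $(g,s)$ with $g\in\mathcal G$ and $s\in\{1,u,v\}$, colored by $s$. The strands are the orbits $\{(u^jg,s):j\in\mathbb Z_\ell\}$. So $k=3(\ell^2-1)$, $N=3M$, and $n=6M$. Define triangles
$$A_g=\{(g,s)\}_s,\qquad B_g=\{(gs^{-1},s)\}_s .$$
The triangle $A_g$ meets $B_{g'}$ exactly when $g'\in\{g,gu,gv\}$, and then in one atom. The union of the triangles is the line graph of a simple cubic bipartite graph. It therefore has degree four, no other triangles, and no $K_4$.

Left multiplication by $u$ permutes each family of triangles, so each family is a zipping with $\ell^2-1$ groups. Obtain $F$ by deleting the edges of $\lceil\gamma(\ell^2-1)/16\rceil$ groups of the $B$ family. The strands of these groups become singletons in the $B$ zipping. This removes $\gamma'M$ triangles, where $\gamma/16\le\gamma'\le\gamma/12$.

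Fix labels for which Proposition 6 holds. Let $x^1$ and $x^0$ be layouts of the $A$ and $B$ zippings. Their values are $3M$ and $3(1-\gamma')M$, so

$$f^*\le-3DM+O(n),\qquad f(x^0)\le-3DM+\tfrac14\gamma DM+O(n). \tag{7}$$

**Step 2: a progress coordinate.** Let $\chi(t)=\min(1,\max(0,3-t))$ and
$$\varphi(x)=\sum_g\chi\big(\mathrm{diam}(A_g)/\theta\big).$$
This function is $2M/\theta$-Lipschitz. It equals $0$ on the $D^{-2}$-neighborhood of $x^0$ and $M$ on that of $x^1$.

At most $\varphi(x)$ triangles of the $A$ family are formed. Let $X=\{g:\mathrm{diam}(A_g)<3\theta\}$, so that $|X|\ge\varphi(x)$. A formed triangle $B_{g'}$ cannot meet any $A_g$ with $g\in X$. If it did, another atom of $A_g$ would lie within $5\theta$ of the clean atom of $B_{g'}$ that has the same color.

Suppose $\varphi(x)\le M/2$. Since $M$ is even, (6) applies to a subset of $X$ of size $\lceil\varphi(x)\rceil$. Hence at most $M-(1+\gamma)\varphi(x)$ triangles of the $B$ family are formed. Also, only $(1-\gamma')M$ of them exist. Therefore

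$$M-T(x)\ge\max\big(\gamma\varphi(x),\ \gamma'M-\varphi(x)\big)\ge\gamma\gamma'M/2. \tag{8}$$

**Step 3: paths.** Proposition 6 gives $f(x)\ge-3DM+\frac32D(M-T(x))-O(n)$. By (7) and (8), for large $D$ every $x$ with $\varphi(x)\le M/2$ has $f(x)>f^*+n$. A path as in (a) must therefore visit the set $\mathcal B=\{M/4\le\varphi\le M/2\}$. On $\mathcal B$ we have $M-T\ge\gamma M/4$, so for large $D$,
$$f\ge f(x^0)+\tfrac18\gamma DM-O(n)\ge f(x^0)+n.$$

**Step 4: the gap.** Let $\pi_0=\pi(\varphi<M/4)$ and $\pi_1=\pi(\varphi>M/2)$. By (4) and (5), for large $D$,
$$\frac{\pi(\mathcal B)}{\min(\pi_0,\pi_1)}\le\exp\big(-\beta[\tfrac18\gamma DM-O(n\log D)]\big)\le e^{-2\beta n}.$$
In particular $\max(\pi_0,\pi_1)\ge1/3$. Take $\psi=\min(1,\max(0,4\varphi/M-1))$. Its gradient vanishes outside $\mathcal B$ and has norm at most $8\sqrt D$. Its variance is at least $\pi_0\pi_1\ge\min(\pi_0,\pi_1)/3$. The gap is thus at most $192De^{-2\beta n}$, which is at most $e^{-\beta n}$ for large $n$. ∎

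## Appendix B: RDCS Subroutine Details

### B.1 Discretization

We use two packing inequalities. First, suppose space is tiled by cubes $Q$ of side $\theta$, and a finite set of atoms has $n_Q$ members in $Q$. Then

$$\sum_{i<j}\min\big(1,(\theta/r_{ij})^6\big)\le O\Big(\sum_Qn_Q^2\Big). \tag{9}$$

Indeed, a pair whose cubes differ by $d\in\mathbb Z^3$ contributes $O((1+|d|)^{-6})$. This is summable over $d$, and $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$.

Second, let $P_t=\sum_{ij\notin H}r_{ij}^{-t}$, summed over the atoms under consideration. For disjoint sets of atoms of sizes $n_Q$, each contained in a cube of side $\theta$,

$$\sum_Qn_Q^2\le(1+\Delta)\sum_Qn_Q+2\cdot3^6\,\theta^{12}P_{12}. \tag{10}$$

This holds because two atoms of one set are equal, or are adjacent in $H$, or contribute at least $(\sqrt3\,\theta)^{-12}$ to $P_{12}$.

*Proof of Proposition 1.* **Step 1: energy controls strain.** We show that

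$$\mathrm{str}_{[n]}(x)\le O\big(\max(f(x),0)+n\big), \tag{11}$$

by a standard stability argument [Fisher and Ruelle, 1966]. Write $1/r=\int_0^1e^{-tr}dt+e^{-r}/r$. The first part is a positive definite kernel on $\mathbb R^3$ with values in $[0,1]$. Its charge-weighted sum over all ordered pairs, including the diagonal, is nonnegative. Its sum over pairs outside $H$ is therefore at least $-O(n)$. The second part is at most $120r^{-6}$. Each $V_{ij}$ is bounded below by a constant, so the pairs in $H$ contribute at least $-O(n)$. Hence, for a constant $c>0$,
$$f\ge c\sum_{ij\in G}r_{ij}^2+cP_{12}-O(P_6)-O(n).$$

Split $P_6$ at distance $\theta$ and apply (9) and (10). This gives $P_6\le O(\theta^6)P_{12}+O(\theta^{-6}n)$. For a small constant $\theta$, the first term is absorbed by $cP_{12}/2$. Finally, $\sum_Hr_{ij}^2=O(\sum_Gr_{ij}^2)$ by the triangle inequality and bounded degree. This proves (11).

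**Step 2: choosing $W$ and $h$.** Suppose $f(x)\le w$ with $w\ge n$. Then every $V_{ij}(r_{ij})$ is at most $w+O(n^2)$, so every pair with $V_{ij}\not\equiv0$ has $r_{ij}\ge w^{-O(1)}$. Consequently $f$ is $w^{O(1)}$-Lipschitz within distance $w^{-O(1)}$ of $x$.

Applying this at a minimizer and using (A2) gives $Z\ge n^{-O(n)}e^{-\beta(f^*+1)}$. Since $L^{3n}=n^{O(n)}$ and $\beta\ge1$, we can choose $w=O(n\lambda)$ with $w\ge\max(n,f^*+1)$ and
$$L^{3n}e^{-\beta(w-1)}\le\epsilon Z/10.$$
By (11), choose $W=O(n\lambda)$ so that $f\le w$ implies strain at most $W$.

Let $\epsilon'=\epsilon/(10\beta)$. Choose $h=2^{-O(\lambda)}$ so that two conditions hold.

- On every cell of $\Gamma^n$ containing a point with $f\le w$, the function $f$ varies by at most $\epsilon'$.
- At every grid conformation with $f_h\ne f$, we have $f_h>w$.

The second condition can be met because such a conformation has a coincident pair with $V_{ij}\not\equiv0$. It thus has $f=\infty$ and $f_h\ge\Omega(h^{-12})-O(n^2)$.

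**Step 3: comparison.** The center of a cell containing a minimizer of $f$ lies in $\mathcal D$ and has $\tilde f\le f^*+2\epsilon'$. So a minimizer $y$ of $\tilde f$ has $f_h(y)\le f^*+3\epsilon'\le w$, and hence $f(y)=f_h(y)$. This proves (a).

Let $\tilde p$ equal $e^{-\beta\tilde f(y)}$ on the cell of each $y\in\mathcal D$, and zero elsewhere. On a cell whose center has $f\le w$, the ratio $\tilde p/e^{-\beta f}$ lies in $[e^{-\epsilon/5},e^{\epsilon/5}]$. On every other cell, both functions are at most $e^{-\beta(w-1)}$. Therefore
$$\|\tilde p-e^{-\beta f}\|_1\le(e^{\epsilon/5}-1)Z+\epsilon Z/10\le\epsilon Z/3,$$
which gives (b) and (c). ∎

### B.2 Variable Selection

*Proof of Proposition 2.* Fewer than $m/12$ atoms lie beyond each of the six planes found in step 1. So the box $\prod_k[a_k,a'_k]$ contains $m'>m/2$ atoms.

Suppose the procedure does not fail. The cube chosen in step 2 holds more than $m/128$ atoms, and it lies in every $I_t$. The complement of $O_t$ lies in a cube of side $R/2$. On an axis with $a'_k-a_k=R$, this cube lies strictly above $a_k$ or strictly below $a'_k$. So $O_t$ holds at least $m/12$ atoms. This bounds $|U_1|$ and $|U_2|$. The claims about $C$ and about edges follow from the definitions.

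Now let $x$ be tame. Since $m'\ge2(1+\Delta)$, two of the $m'$ atoms are nonadjacent in $H$. They cannot coincide, so $R>0$. Let $j=\lfloor(m'/(2+2\Delta))^{1/3}\rfloor\ge1$, and divide the $m'$ atoms among $j^3$ cubes of side $R/j$. By Cauchy–Schwarz, $\sum n_Q^2\ge m'^2/j^3\ge2(1+\Delta)m'$. Then (10) gives $m'\le2\cdot3^6(R/j)^{12}W$, so
$$R=\Omega\big(m^{5/12}W^{-1/12}\big).$$
Cauchy–Schwarz also gives $\sum_{ij\in H[U]}r_{ij}\le\sqrt{\Delta mW}$.

The $K$ shells are disjoint, and an edge $ij$ crosses for at most $r_{ij}/\delta$ values of $t$. Averaging over $t$,
$$\min_tb_t\le\frac mK+\frac8R\sum_{ij\in H[U]}r_{ij}\le m^{2/3}\lambda+O\big(m^{1/12}W^{7/12}\big).$$
Since $m\le n$ and $W=O(n\lambda)$, this is at most $s(m)$ for large $c_0$. ∎

### B.3 Simplification

*Proof of Proposition 3.* Subdivide $I$ dyadically, splitting a cube of side $a$ whenever its distance to $O$ is less than $8a$. All these distances are at least $\delta$, so only cubes with $a>\delta/8$ are split. The cube $I$ has side at most $4K\delta$, and a split cube of side $a$ lies within $8a$ of its boundary. So $O((K\delta/a)^2)$ cubes of side $a$ are split. Summing over $a$ gives $O(K^2)$ leaves. Assign each point of $I$ to one leaf containing it.

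Fix a leaf with center $y_0$ and side $a$, and fix $y'\in O$. Put $r=|y_0-y'|\ge\max(8a,\delta)$. For $v\in\mathbb C^3$ with every $|v_k|\le1$, the polynomial $P(v)=\sum_k(y_{0k}+av_k-y'_k)^2$ satisfies
$$|P(v)-r^2|\le2\sqrt3\,ar+3a^2<r^2/2.$$
Thus $V_{\tau\tau'}(\sqrt{P(v)})$ is holomorphic on a neighborhood of the closed unit polydisc. On the polydisc it is bounded by $\Lambda=O(1+\delta^{-12})$. Since $\delta\ge h/(8K)$, we have $\Lambda=2^{O(\lambda)}$. By Cauchy's estimate, all its Taylor coefficients have modulus at most $\Lambda$.

A point $y$ of the leaf corresponds to $v=(y-y_0)/a$, with every $|v_k|\le1/2$. Keep the $d^3$ monomials $v^\alpha$ with all $\alpha_k<d$. The remaining terms sum to at most $24\Lambda2^{-d}$ in modulus, which is below $\eta/2$ for some $d=O(\lambda)$.

Let $l$ range over pairs consisting of a leaf and a kept monomial. Define $\phi_l(y)=\lfloor2^bv^\alpha\rfloor$ on that leaf and zero elsewhere. Let $\psi_l^{\tau\tau'}(y')$ be $2^{-b}$ times an approximation, to within $2^{-b}$, of the corresponding coefficient. The additional error is $O(d^3\Lambda2^{-b})$, which is below $\eta/2$ for some $b=O(\lambda)$. The coefficients are computed in polynomial time from the binomial series for $P^{-6}$, $P^{-3}$ and $P^{-1/2}$. ∎

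### B.4 Decomposition

*Proof of Proposition 4.* Every $x\in\mathcal D_U$ has one record, and it is consistent by Proposition 2. We claim that $x$ has a given consistent record $\omega$ if and only if:

- $x_C=\rho_C$;
- $U_1$ lies in $I$ and $U_2$ lies in $O$; and
- $\Phi_j(x)=\mu_j$ for all $j$.

Necessity is clear. For sufficiency, induction on $j$ shows that the procedure, run on $x$, reads $\Phi_j$ and receives $\mu_j$. It therefore selects $I$ and $O$. By consistency it then selects $C$, $U_1$ and $U_2$.

For such an $x$, membership in $\mathcal D_U$ means that $x_{U_1}\in\mathcal D_{U_1}$ and $x_{U_2}\in\mathcal D_{U_2}$, and then $E_U=E_{U_1}+E_{U_2}+Y_\omega$. Choose $p_0$ so that $p_0-1$ exceeds every possible $|\Phi_j-\mu_j|$, and replace each indicator $\mathbf 1[\Phi_j=\mu_j]$ using (1). The contribution of $\omega$ to $S(U,w)$ becomes $(-1)^J$ times the sum, over $\zeta$, $x_{U_1}\in\mathcal D_{U_1}$ and $x_{U_2}\in\mathcal D_{U_2}$, of (3) multiplied by $z^{E_{U_1}+E_{U_2}}$. Since (3) equals $\kappa w_1w_2$, this sum factors as claimed. ∎

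## Appendix C: Hard Instance Details

### C.1 Layouts

*Proof of Proposition 5.* We use a standard mesh routing scheme in the grid $[2\ell]\times[2\ell]\times[\ell]$. Give each group its own vertical column. Place its $\ell$ cliques at distinct heights, in order, going up through the odd heights and down through the even ones. Cyclically consecutive cliques are then at most two apart, and so are consecutive atoms of each strand.

Consider a linker from a strand in column $(a,b)$ to the next strand, in column $(a',b')$. Treat the last linker as leading to the first strand. Two linkers *conflict* if they have the same $a$ or the same $b'$. Each conflicts with fewer than $12\ell$ others. Greedily give the linkers numbers in $[12\ell]$ so that conflicting linkers differ, and let $z\in[\ell]$ be a linker's number modulo $\ell$.

Route the linker along the following walk.

1. From the end of its strand, go up to height $\ell$ and then down to height $z$.
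2. Go horizontally to $(a,b',z)$ and then to $(a',b',z)$.
3. Go down to height 1 and then up to the start of the next strand.

The walk has between $\ell-1$ and $7\ell$ steps. Each column is traversed vertically by at most six linkers. Each line $(a,\cdot,z)$ or $(\cdot,b',z)$ is traversed by at most twelve. So each grid point is visited $O(1)$ times in total. Place the linker's $\ell$ atoms at distinct, evenly spaced times of its walk.

Now all bonds have length $O(1)$, and each grid point holds $O(1)$ objects, where an object is a clique or an inert atom. Dilate the grid by a constant and give each object its own nearby point of $\mathbb Z^3$, inside the box and away from its boundary. Realize each clique as a regular simplex of side $1/D$ centered at its point.

After the perturbation, each pair within a clique has $Dr=1+O(1/D)$. Its energy is $D\big(((Dr)^{-6}-1)^2-1\big)=-D+O(1)$, and there are $e\le n$ such pairs. Every other pair has $V_{ij}\le r_{ij}^{-12}$, and $r_{ij}$ is at least half the distance between the two lattice points. These terms sum to $O(n)$, and so does $b(x)$. ∎

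### C.2 Arbitrary Conformations

*Proof of Proposition 6.* **Step 1: only contacts matter.** Let $m$ be the number of nonmatching pairs at distance at most $6\theta$. At most $2m$ atoms are unclean. Atoms of the same color never match, and there are seven colors. So for any set $X$ of atoms and any tiling by cubes of side $\theta$, we have $\sum n_Q^2\le7(|X|+2m)$. By (9),

$$\sum_{\{i,j\}\subseteq X}\min\big(1,(\theta/r_{ij})^6\big)=O(|X|+m). \tag{12}$$

We bound the pair terms in three classes.

- Nonmatching pairs contribute at least $mD^6/6^{12}$.
- A matching pair with $r>\theta$ contributes at least $-2D^{-2}(\theta/r)^6$. By (12), these pairs total at least $-O(n+m)$.
- A matching pair with $r\le\theta$ contributes at least $-D$. Only $O(m)$ such pairs are not contacts. Pairs of two unclean atoms are bounded by (12). An unclean atom has at most six clean atoms within $\theta$, since these must match one another.

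Let $c(x)$ be the number of contacts. For large $D$ the terms involving $m$ have a nonnegative sum, so

$$f(x)\ge b(x)-Dc(x)-O(n). \tag{13}$$

**Step 2: components.** Seven atoms forming a connected subgraph of the contact graph would lie within $6\theta$ of each other. They would match pairwise, which six colors do not allow. Hence each component has at most six atoms, and these lie within $5\theta$ of each other and match pairwise. In particular $c(x)\le5N/2=5n/4$. If $b(x)\ge3Dn$, the proposition now follows from (13).

Assume $b(x)<3Dn$. A component that is a clique of $F$ has at most three atoms. Its number of contacts is at most half its size, plus $3/2$ if it is a formed triangle. Every other component with a contact has at most 15 contacts and contains a *false pair*, meaning a matching pair that is not an edge of $F$.

Let $t=\lceil n/D\rceil$. If fewer than $t$ components contain false pairs, then $c(x)\le\frac12(N+3T(x))+15n/D$, and (13) gives the result. It remains to show that, with high probability, no conformation with $b(x)<3Dn$ has $t$ such components.

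**Step 3: a union bound.** Let $\mathcal M$ be the family of sets of $t$ disjoint nonedges of $F$ for which some conformation with $b<3Dn$ has the following two properties:

- each of the $t$ pairs is at distance at most $5\theta$;
- no two of the $2t$ atoms with the same color are within $6\theta$.

This family does not depend on the labels. Choosing one false pair from each of $t$ components gives a member of $\mathcal M$, because the atoms involved are clean.

To count $\mathcal M$, tile space by cubes of side $\theta$ and record the differences between the cube indices of consecutive atoms. Since $\sum_ir_{i,i+1}\le n+\sqrt{nb}$, these integer vectors have total $\ell_1$ norm $O(Dn)$. There are $D^{O(n)}$ such sequences. Also record the set of $2t$ atoms and, for each one, the color of its partner and the offset of its partner's cube. This allows $2^{O(n)}$ further choices. These data determine the pairs, because a cube contains at most one of the $2t$ atoms of each color. Thus $|\mathcal M|\le D^{O(n)}$.

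Fix a member of $\mathcal M$, and order each of its pairs as $(i,i')$. The pair can match only if the label of $i$ equals the label of a neighbor of $i'$ in $F$. As $i$ is not such a neighbor, this event has probability at most $5/\nu$. It depends on at most six labels, and each label is involved in at most six of the $t$ events. We can therefore greedily select at least $t/31$ events that depend on disjoint sets of labels. These are independent, so all $t$ pairs match with probability at most $(5/\nu)^{n/(31D)}$.

For $\nu$ large in terms of $D$, we have $D^{O(n)}(5/\nu)^{n/(31D)}\le2^{-n}$. ∎
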